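# Neuron Stability: Escaping the Tensor Program Limits Requires Sensitivity to a Single Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling rules such as μP and μP² are derived by writing training as a Tensor Program. This excludes training time or batch size that grows with the width, as well as rules like Adaptive SAM. We ask whether such rules can reach new infinite-width limits, and prove that they cannot unless they are sensitive to a single neuron. Consider any measurable procedure that computes bounded features from a Gaussian initialization. If redrawing the initial weights of one random neuron has a vanishing effect on these features, then their joint law with the action of the initial matrices approaches the closure of the Tensor Program limits. No smoothness, symmetry or bound on the running time is assumed, and polynomials of degree $o(n)$ in the width $n$ are covered. The corresponding noise threshold is sharp. Insensitivity to entrywise noise of size $1/n$, the size of one μP update, forces a Tensor Program limit, whereas insensitivity to noise of size $o(1/n)$ does not.

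## 1 Introduction

Sharpness Aware Minimization (SAM) (Foret et al., 2021) evaluates each gradient at adversarially shifted weights,
$$W_{t+1}=W_t-\eta\,\nabla\mathcal L\big(W_t+\rho\,\nabla\mathcal L(W_t)/\|\nabla\mathcal L(W_t)\|_F\big).$$
Haas et al. (2024) determine how this rule must be scaled in a multilayer perceptron (MLP) of width $n$,
$$h^1=W^1\xi,\qquad x^l=\phi(h^l),\qquad h^{l+1}=W^{l+1}x^l,\qquad f=W^{L+1}x^L .$$
Their parameterization μP² extends μP (Yang and Hu, 2021) and gives both updates and perturbations the spectral norm $\Theta(\sqrt{\texttt{fan\_out}/\texttt{fan\_in}})$. In a hidden layer their entries have size $1/n$, while the initial entries have size $n^{-1/2}$.

That analysis requires the whole training run to be one Tensor Program, and Haas et al. point out two resulting gaps. Training time and batch size must stay constant as $n\to\infty$. Adaptive SAM (ASAM) (Kwon et al., 2021) cannot be written as a program at all. It is therefore unclear whether Tensor Programs describe what wide networks can do, or only what can be written in one particular language. We answer this question under a condition that does not refer to how the rule is written.

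**Contributions.**

1. We introduce *neuron stability*: redrawing the initial weights of one random neuron has a vanishing effect on the features. It holds for Tensor Programs, for polynomials of degree $o(n)$ and for maps with Lipschitz constant $o(\sqrt n)$, and ASAM's additional matrix operations preserve it (Proposition 2).
2. We prove that the limits of bounded neuron-stable procedures are exactly the closure of the Tensor Program limits (Theorem 4).
3. We show that the entry size $1/n$ is the exact noise level at which insensitivity starts to force such a limit (Theorem 5).
4. We deduce that whatever a neuron-stable training or perturbation rule achieves within given spectral budgets, along any sequence of widths, one finite program achieves at all large widths, to any accuracy (Corollary 6).

## 2 Background and related work

**Tensor Programs.** The Master Theorem (Yang, 2020; Yang and Littwin, 2023) assigns a limit to every fixed program. Growing numbers of steps have been treated for particular iterations; see Jones and Pesenti (2024) and the references there. We study the converse direction, from an unspecified procedure to a program. Our hypothesis is the starting assumption of the cavity method (Mézard et al., 1987).

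**Optimality of message passing.** Approximate message passing (AMP) algorithms are Tensor Programs. Huang and Sellke (2022) prove that incremental AMP is optimal among Lipschitz algorithms for mean-field spin glasses. Montanari and Zhou (2024) ask which empirical laws of projections of a Gaussian matrix can be found efficiently. The closest result to ours is by Huang, Sellke and Sun (2026), who characterize the laws attainable by Lipschitz algorithms and attain them with AMP. We replace the Lipschitz condition by neuron stability. We also allow several matrices, their transposes and any fixed number of features, as deep networks require.

For the estimation error in spiked models, low-degree polynomials are compared with AMP by Montanari and Wein (2022) and Li (2026), and up to degree $o(n)$ by Fu et al. (2026). Our statement concerns the whole empirical law of the output, so it applies to all continuous objectives at once.

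**Ideas we build on.** Trees of outputs with orthogonal increments come from Huang and Sellke (2022), and the role of the bulk spectrum for such increments goes back to Subag (2021). Huang and Sellke (2025) use positive correlations to retain events of probability $e^{-o(n)}$. Our conditioning step is related to pinning arguments (Raghavendra and Tan, 2012). Our final construction is a form of incremental AMP (Montanari, 2019; El Alaoui et al., 2021). The main new difficulty is that overlaps between runs of a neuron-stable procedure need not concentrate, so the usual construction of the tree is unavailable.

## 3 Many rules beyond Tensor Programs are insensitive to a single neuron

Let $W$ be a tuple of $M\ge1$ independent $n\times n$ matrices with iid $\mathcal N(0,1/n)$ entries, the initial hidden weights. The letters $U,V$ range over these matrices and their transposes. Let $g$ be an independent standard Gaussian array with $n$ rows and a fixed positive number of columns. It holds the rescaled initial input and output weights. For an array $x$ with rows $x_i$, let $\|x\|^2$ be the average of $|x_i|^2$, with inner product $\langle\cdot,\cdot\rangle$.

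A *procedure* is a sequence of measurable maps $F=F_n(W,g,\omega)\in\mathbb R^{n\times k}$, where $k$ is fixed and $\omega$ is arbitrary independent randomness. The columns of $F$ could be the activations of a trained network on test inputs. The data set, batch size, optimizer and training time may depend on $n$ in any way. We call $F$ *bounded* if its rows lie in the unit ball.

**Definition 1 (Neuron stability).** Let $W^{(i)}$ arise from $W$ by independently redrawing row $i$ and column $i$ of each matrix. A procedure is *neuron-stable* if
$$\frac1n\sum_{i=1}^n\mathbb E\min\big(1,\|F(W,g,\omega)-F(W^{(i)},g,\omega)\|\big)\to0 .$$

No rate is required. In an MLP it suffices, by the triangle inequality, to redraw one neuron in one layer at a time.

**Proposition 2 (Sources of neuron stability).**

(a) Let $x$ be neuron-stable, and let $A(W)$ be an $n\times n$ matrix such that $A(W)-A(W^{(i)})$ is supported on row and column $i$. If $\|x\|$ and the spectral norm $\|A(W)\|_*$ are bounded in probability, then $A(W)x$ is neuron-stable.

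(b) Every polynomial in $W$ of degree $o(n)$ with $\mathbb E\|F\|^2=O(1)$ is neuron-stable.

(c) If $\|F(W)-F(W')\|\le\Lambda_n\|W-W'\|_F$ with $\Lambda_n=o(\sqrt n)$, then $F$ is neuron-stable.

Coordinatewise Lipschitz maps preserve neuron stability, so (a) with $A=U$ covers all programs. The choice $A=U\odot U$ covers the entrywise product in elementwise ASAM. It also covers the Frobenius norm in layerwise ASAM, because $\|U\|_F^2/n=\langle\mathbf 1,(U\odot U)\mathbf 1\rangle$.

## 4 Neuron-stable procedures in the infinite-width limit

### 4.1 Characterization of the attainable limits

**Definition 3 (Profiles and Tensor Program limits).** The *profile* $\mu_n(F)$ is the empirical law of
$$\big(g_i,\;F_i,\;((UF)_i)_U\big),\qquad i\in[n].$$
A *program* is a finite, width-independent sequence of matrix-vector products and coordinatewise smooth maps with bounded gradient. It acts on $W$, $g$ and finitely many further independent Gaussian matrices and vectors. Let $\mathsf d$ be the Wasserstein-1 distance. We write $\mathcal T$ for the $\mathsf d$-closure of the limiting profiles of programs with bounded output.

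The law of $F$ alone is unconstrained. The profile records how the features are aligned with the initial weights, which is what determines the forward and backward passes.

**Theorem 4 (Completeness of Tensor Programs).** For every bounded neuron-stable procedure,
$$\mathsf d(\mu_n(F),\mathcal T)\to0\quad\text{in probability.}$$
Conversely, every law in $\mathcal T$ is the limit in probability of the profiles of a bounded neuron-stable procedure.

Features with uniformly square integrable rows reduce to bounded ones by truncation and rescaling, since $\|U\|_*\le3$ with high probability.

**Proof outline.** We give every neuron $K$ candidate initializations inside one large, frozen matrix. Redrawing a neuron then means switching its candidate. An extremal choice of balls, alternated with a doubling of the noise level, writes the output as a sum of small increments, none of which has a preferred direction. Such increments only see the bulk spectrum of the frozen matrix. This allows us to split the action of the matrix into a Gaussian part and its adjoint. Delaying the Gaussian part by one step turns the result into a program. The proof is in Appendix B.

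### 4.2 The threshold is the size of one μP update

For $0<\varepsilon_n\le n^{-1/2}$, let $W'=\sqrt{1-n\varepsilon_n^2}\,W+\varepsilon_nG$, where $G$ is independent with standard Gaussian entries. A bounded procedure is *$\varepsilon_n$-insensitive* if $\mathbb E\|F(W)-F(W')\|^2\to0$, with $g$ and $\omega$ held fixed.

**Theorem 5 (Sharp noise threshold).**

(a) If $\liminf n\varepsilon_n>0$, every $\varepsilon_n$-insensitive procedure is neuron-stable. Its profile therefore approaches $\mathcal T$.

(b) There is $c>0$ such that, whenever $n\varepsilon_n\to0$, some $\varepsilon_n$-insensitive procedure with $k=1$ satisfies $\mathsf d(\mu_n(F),\mathcal T)\ge c$ with probability tending to one.

Part (b) also shows that lying in $\mathcal T$ is a real restriction: exhaustive search finds profiles outside of it.

## 5 What a neuron-stable rule achieves transfers to all widths

Consider an MLP with bounded Lipschitz activation, such as tanh, and fixed depth, input dimension and output dimension. Initialize it in μP, with entry variances $1/d_{\rm in}$, $1/n$ and $1/n^2$ in the input, hidden and output layers. Fix finitely many inputs.

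**Corollary 6 (Transfer within spectral budgets).** Let a procedure return matrices $\Delta^l$ with
$$\|\Delta^l\|_*\le\rho_l\sqrt{\texttt{fan\_out}/\texttt{fan\_in}},\qquad l\in[L+1],\tag{$*$}$$
for constants $\rho_l>0$. Assume that the preactivations of the network with weights $W^l+\Delta^l$ on the fixed inputs are neuron-stable. Let $o_n$ collect its outputs and feature kernels on these inputs, and suppose that $o_n\to o$ in probability along some sequence of widths, with $o$ deterministic.

Then for every $\delta>0$, one program produces the factors of finite-rank matrices that, almost surely for all large $n$, satisfy $(*)$ and give outputs and feature kernels within $\delta$ of $o$.

If $\Delta$ is the total update, then neuron-stable training of any duration reaches no lower loss on these inputs than finite programs with the same budgets. If $\Delta$ is a perturbation of the initial network, then no neuron-stable ascent rule finds more sharpness in the ball $(*)$ than finite programs do, however many ascent steps it takes.

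## 6 Future work

Our results identify the set of possible limits. They do not say which point of $\mathcal T$ a given rule selects, and they give no bound on the length of the program. Whether a particular long SAM run is neuron-stable remains a question about its dynamics, although it can be tested by retraining with one neuron redrawn. Non-Gaussian initialization and growing depth are also open.

## Appendix A. Definitions and cited results

**The Master Theorem** (Yang, 2020, Theorem 2.10). To the vectors $x$ of a program with polynomially bounded nonlinearities one can attach random variables $Z^x$ such that empirical averages of polynomially bounded test functions converge almost surely to their expectations. Coordinatewise maps act directly on the $Z^x$, and
$$Z^{Ux}=\hat Z^{Ux}+\sum_yZ^y\,\mathbb E\,\frac{\partial Z^x}{\partial\hat Z^{U^\top y}} ,$$
where the sum runs over earlier products $U^\top y$. The variables $\hat Z$ are jointly centered Gaussian, are independent of the initial vectors, and satisfy $\mathbb E\hat Z^{Ux}\hat Z^{Vy}=\mathbf 1_{U=V}\mathbb EZ^xZ^y$.

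**Operator form** (compare Yang and Littwin, 2023). Start with countably many independent *seeds*, each standard Gaussian or finitely valued. The latter are step functions of Gaussian initial vectors, so the Master Theorem permits them. For each $U$, adjoin an independent isonormal Gaussian process $\hat U$ indexed by the current $L^2$ space. Extend it to the enlarged $L^2$ space with fresh Gaussians on the orthogonal complement, and repeat.

This yields a space $\mathcal H=L^2$ and isometries $\hat U:\mathcal H\to\mathcal H$. The variables $\hat Uz$ are jointly centered Gaussian and independent of the seeds, with $\mathbb E[\hat Uz\,\hat Vz']=\mathbf 1_{U=V}\mathbb E[zz']$. Put
$$\mathsf U=\hat U+(\widehat{U^\top})^* .$$

**Lemma A.1 (Programs are dense).** We may take $Z^{Ux}=\mathsf UZ^x$, and the variables $Z^x$ of programs started from the seeds are dense in $\mathcal H$.

*Proof.* Take $\hat Z^{Ux}=\hat UZ^x$. Gaussian integration by parts identifies the sum in the Master Theorem with $(\widehat{U^\top})^*Z^x$. That sum is a linear combination of earlier variables, so $\hat UZ^x$ is itself a program variable. The closure of the program variables is $L^2$ of a σ-algebra, because it is stable under smooth Lipschitz maps. It contains the seeds and is stable under each $\hat U$, so it equals $\mathcal H$. ∎

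**Strong convergence.** A family of $N\times N$ matrices converges *strongly* if, for every noncommutative polynomial $q$, the normalized trace $\operatorname{tr}_Nq$ converges and
$$\|q\|_*\to\lim_{j\to\infty}\big(\lim_N\operatorname{tr}_N(q^*q)^j\big)^{1/2j}.$$
Fan et al. (2021) prove that independent GOE matrices, together with any strongly convergent deterministic family, converge strongly almost surely.

**Lemma A.2 (Norm domination).** Let $P_\alpha$ be the coordinate projections of a deterministic partition of $[N]$ into a fixed number of parts, with proportions tending to $p_\alpha>0$. On $\mathcal H$, let $\mathsf P_\alpha$ multiply by the indicator that a seed with law $(p_\alpha)$ equals $\alpha$. For Gaussian matrices $\mathbf U$ of size $N$ as above and every polynomial $q$, almost surely
$$\limsup_N\|q(\mathbf U,P)\|_*\le\|q(\mathsf U,\mathsf P)\|.\tag{A.1}$$
Moreover,
$$\hat U^*\mathsf P_\alpha\hat V=\mathbf 1_{U=V}\,p_\alpha I.\tag{A.2}$$

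*Proof.* Our matrices are rescaled off-diagonal blocks of GOE matrices of size $2N$. The projections and the block swap generate a fixed finite-dimensional algebra with a faithful limiting trace, so they converge strongly and the cited theorem applies. The Master Theorem with a fresh Gaussian seed $\zeta$ gives
$$\lim_N\operatorname{tr}_N(q^*q)^j=\mathbb E[\zeta\,(q^*q)^j\zeta]\le\|q(\mathsf U,\mathsf P)\|^{2j}.$$
Here iid labels may replace the partition, since up to a permutation they differ from it in $o(N)$ places. This proves (A.1). Equation (A.2) expresses that the Gaussian processes are independent of the seeds. ∎

We also use four standard facts.

- **Gaussian isoperimetry.** If a closed set of tuples of $\mathcal N(0,1/N)$ matrices has probability at least $1/2$, its Frobenius $s$-neighborhood has probability at least $1-e^{-Ns^2/2}$.
- **Extension of representations** (Dixmier, 1977, 2.10.2). A representation of a C\*-subalgebra is a subrepresentation of the restriction of some representation of the whole algebra.
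- **Powers–Størmer (1970).** For positive semidefinite matrices, $\|Q^{1/2}-Q'^{1/2}\|_F^2\le\|Q-Q'\|_{\rm tr}$.
- **Randomization.** A conditional law on a Euclidean space can be sampled as a measurable function of the conditioning variables and one independent Gaussian seed.

## Appendix B. Proof of the main result

The converse in Theorem 4 follows from Proposition 2(a), by using better and better programs while changing the program sufficiently slowly with $n$.

Suppose the first claim fails. Then for some $c>0$ and infinitely many $n$, to which we restrict,
$$\mathbb P\big(\mathsf d(\mu_n(F),\mathcal T)\ge c\big)\ge c .$$
Fix an integer $K\ge2$. We will show that $c\le C/\sqrt K$, which is false for large $K$. Throughout this appendix, $C$ depends only on $M$ and $k$.

### B.1 Freezing the matrices

Let $N=Kn$, and let $\mathbf W$ be a tuple of matrices with iid $\mathcal N(0,1/N)$ entries, indexed by $[n]\times[K]$. For $\sigma\in\Sigma=[K]^n$, let $W_\sigma$ be $\sqrt K$ times the restriction of $\mathbf W$ to the indices $(i,\sigma_i)$. It has the law of $W$. Define
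$$f(\sigma)_{(i,a)}=\mathbf 1_{\sigma_i=a}\,F_i(W_\sigma,g,\omega).$$
This array lies in the compact convex set $\mathcal Q$ of $N\times k$ arrays with rows in the unit ball. On the selected indices, $\sqrt K\,\mathbf Uf(\sigma)$ equals $U_\sigma F$. We copy $g_i$ to all indices $(i,a)$.

Let $\nu$ be uniform on $\Sigma$. Let $P_\tau$ resample each coordinate independently with probability $1-e^{-\tau}$. These kernels are symmetric and satisfy $P_\tau^2=P_{2\tau}$. Write $\pi_\tau(\sigma,\sigma')=\nu(\sigma)P_\tau(\sigma,\sigma')$.

Changing $\sigma_i$ redraws neuron $i$. Change the coordinates one at a time, and let $\delta_n$ be the average in Definition 1. This gives
$$\mathbb E\,\mathbb E_{\pi_\tau}\|f(\sigma)-f(\sigma')\|\le2n\tau\delta_n+2\sqrt\tau .$$
Choose $a_n\to\infty$ with $a_n\delta_n\to0$ and $a_n\le\log n$. For $\tau_*=a_n/n$, the right side tends to zero.

We next make (A.1) uniform over partitions. Fix an integer $B\ge2$ and a rational $\kappa\in(0,1/2)$. A *partition* $\mathcal P$ has $B$ labelled cells of prescribed sizes $N/B+O(1)$. A *marking* $J$ picks a fraction $\kappa^4$ of each cell, rounded down. Together they define $2B$ parts.

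By Lemma A.2, permutation invariance and a diagonal argument over rational polynomials, there are closed sets $\mathcal G_N(\mathcal P,J)$ of probability at least $1/2$ such that (A.1) holds along *every* sequence of tuples chosen from them. There are at most $e^{N\kappa^2}$ markings and $B^N$ partitions. Apply isoperimetry and a union bound over $J$. Then apply isoperimetry to the resulting event, and a union bound over $\mathcal P$. With probability tending to one, we obtain:

> **(R)** For every $\mathcal P$ there is a tuple $R_{\mathcal P}$ with $\|R_{\mathcal P}\|_F\le2\sqrt{\log B}$ such that, for every $J$, some $R_J$ with $\|R_J\|_F\le2\kappa$ satisfies $\mathbf W-R_{\mathcal P}-R_J\in\mathcal G_N(\mathcal P,J)$.

By Markov's inequality we can now **fix** realizations of $(\mathbf W,g,\omega)$ with the following properties.

- The set $\Sigma_{\rm bad}$ of those $\sigma$ whose profile has distance at least $c$ from $\mathcal T$ has measure at least $c/2$.
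- $\mathbb E_{\pi_{\tau_*}}\|f(\sigma)-f(\sigma')\|\to0$.
- $\|\mathbf U\|_*\le3$, and the empirical law of $g$ converges to the Gaussian law, together with its second moments.
- For each $(B,\kappa)$, property (R) holds for all large $n$.

### B.2 A chain of small increments without preferred directions

Put $\beta=a_n^{1/3}$.

**Lemma B.1 (Chain extraction).** Fix $r\in(0,1)$. For large $n$ there are $T\le8/r^2+1$, durations $\tau_1,\dots,\tau_T$ with $\tau_1\ge\beta$, a Markov chain $\sigma_0,\dots,\sigma_T$ and arrays $x_j=x_j(\sigma_j)\in\mathcal Q$ such that:

(a) $\sigma_T\in\Sigma_{\rm bad}$ and $x_T=f(\sigma_T)$;

(b) the $j$-th transition kernel is at most $e^{o(n)}P_{\tau_j}$;

(c) $\|x_j-x_{j-1}\|\le r$;

(d) $\mathbb E[\langle x_j-x_{j-1},u\rangle^2\mid\sigma_{j-1}]\le2\|u\|^2/\beta$ for every array $u$.

*Proof.* A *link* of duration $\tau$ consists of sets $A,A'\subset\Sigma$ and maps $\varphi:A\to\mathcal Q$, $\varphi':A'\to\mathcal Q$. Its *mass* is
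$$\mathfrak m=\pi_\tau\{(a,b)\in A\times A':\|\varphi(a)-\varphi'(b)\|\le r\}.$$
We start with $A=A'=\Sigma_{\rm bad}$, $\varphi=\varphi'=f$ and $\tau=\tau_*$. Since $\pi_\tau(A\times A)\ge\nu(A)^2$, the initial mass is at least $c^2/8$.

*Choosing balls.* For $b\in A'$, let $\mu_b$ be the image under $\varphi$ of $P_\tau(b,\cdot)$ restricted to $A$. Among closed balls, choose a center $x(b)\in\mathcal Q$ and a radius $\rho(b)\le r$ that maximize
$$e^{-\beta\rho^2}\mu_b(\mathrm{Ball}(x,\rho)).$$
Let $w(b)$ be the $\mu_b$-mass of this ball. Comparison with $\mathrm{Ball}(\varphi'(b),r)$ gives $\sum_b\nu(b)w(b)\ge e^{-\beta}\mathfrak m$. Keep only those $b$ with $w(b)\ge e^{-\beta}\mathfrak m/2$. They carry at least half of this lower bound.

For a kept $b$, let $\mathcal N_b$ be $P_\tau(b,\cdot)$ conditioned on $a\in A$ and on $\varphi(a)$ lying in the chosen ball. Write $\Delta=\varphi(a)-x(b)$. For a unit array $u$ and $0\le s\le\rho$, the cap $\{\langle\Delta,u\rangle\ge s\}$ of the ball lies in $\mathrm{Ball}(x+su,\sqrt{\rho^2-s^2})$. Projecting the new center onto $\mathcal Q$ does not increase its distance to any point of $\mathcal Q$. Maximality therefore gives
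$$\mathcal N_b(\langle\Delta,u\rangle\ge s)\le e^{-\beta s^2},\qquad\text{and likewise}\qquad\mathcal N_b(\|\Delta\|^2\le\rho^2-s)\le e^{-\beta s}.$$
Hence $\mathbb E\langle\Delta,u\rangle^2\le2/\beta$ and $\mathbb E\|\Delta\|^2\ge\rho^2-1/\beta$. If $\rho(b)>r/2$, expanding $\mathbb E\|x(b)+\Delta\|^2$ shows, for large $n$, that
$$\|x(b)\|^2\le\max_A\|\varphi\|^2-r^2/8.\tag{B.1}$$

*Two moves.* Split the kept $b$ according to whether $\rho(b)\le r/2$. One of the two classes, call it $A''$, satisfies $\sum_{b\in A''}\nu(b)w(b)\ge\mathfrak m':=e^{-\beta}\mathfrak m/4$.

- **Double.** Suppose $A''$ has the small radii. Two points of the same ball are within distance $r$. So the link $(A,\varphi;A,\varphi)$ of duration $2\tau$ has mass at least $\sum_{b\in A''}\nu(b)w(b)^2\ge\mathfrak m'^2$. Continue with this link.
- **Record.** Suppose $A''$ has the large radii. Record the kernel $(\mathcal N_b)$ from $A''$ to $A$, together with $x$ and $\tau$. Continue with the link $(A'',x;A,\varphi)$ of duration $\tau$. By the symmetry of $\pi_\tau$, its mass is at least $\mathfrak m'$.

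By (B.1), there are at most $8/r^2$ recordings. Hence $\tau$ eventually lies in $[\beta,2\beta)$. At that point we choose balls once more, record the kernel for one kept $b$, and stop.

A move at duration $\tau$ increases $\tau^{-1}\log(1/\mathfrak m)$ by at most $(\beta+2)/\tau$. The doublings contribute a geometric series, and the number of recordings is bounded. Thus at all times
$$\log(1/\mathfrak m)=O(\beta^2/\tau_*)=O(n\,a_n^{-1/3})=o(n).$$
Start at the last $b$ and run the recorded kernels in reverse order. Each kernel has density at most $1/w(b)=e^{o(n)}$ with respect to $P_\tau$. This gives (b), and (a), (c) and (d) hold by construction. ∎

### B.3 The limit martingale

Let $s_j\in\{0,1\}^N$ indicate the indices selected by $\sigma_j$. The *history* of an index at time $j$ consists of its rows of $g$ and of $x_{j'},(\mathbf Ux_{j'})_U,s_{j'}$ for $j'\le j$. Pass to a subsequence on which $T$ is constant and each $\tau_j$ converges in $[0,\infty]$.

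For $\ell\in\mathbb N$, cut the space of time-$(j-1)$ histories into cubes of side $1/\ell$ inside the cube of radius $\ell$, and one outer region. Sort the indices by region. Cut the sorted list into cells of nearly equal size, using $\ell$ times as many cells as there are regions. Call this partition $\mathcal P_{j,\ell}$. At most a fraction $1/\ell$ of its cells meet two regions.

Let $h$ be a bounded continuous function of the time-$(j-1)$ history, taken from a countable determining class, or the indicator of a cell of some $\mathcal P_{j,\ell}$. Put $\Delta_j=x_j-x_{j-1}$. The following quantities tend to zero in probability, column by column:
$$\langle\Delta_j,h\rangle,\qquad\langle\mathbf U\Delta_j,h\rangle,\qquad\|R\Delta_j\|,\qquad\big\langle s_j-e^{-\tau_j}s_{j-1}-(1-e^{-\tau_j})/K,\;h\big\rangle .\tag{B.2}$$
Here $R$ is any matrix of the tuple $R_{\mathcal P_{j,\ell}}$, or its transpose. The first two claims follow from Lemma B.1(d), applied to $h$ and $\mathbf U^\top h$. For the third, $R$ is determined by the past, and its singular value decomposition gives $\mathbb E\|R\Delta_j\|^2\le C\|R\|_F^2/\beta$. For the fourth, Hoeffding's inequality under $P_{\tau_j}$ bounds each fixed deviation by $e^{-\Omega(n)}$, and Lemma B.1(b) applies.

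Fix paths of the chain along which all these countably many quantities vanish. Pass to a subsequence on which the empirical law of the histories converges weakly. Denote the limit by $(g,(X_j,Y_j,S_j)_{j\le T})$, where $Y_j=(Y_j^U)_U$, and its filtration by $(\mathcal F_j)$.

By (B.2), $(X_j,Y_j)$ is a square integrable martingale. The numbers $q_j=\mathbb E|\Delta X_j|^2$ satisfy $q_j\le r^2$ and $\sum_jq_j\le1$. Put $S=S_T$ and $\lambda_j=\exp(-\sum_{j'>j}\tau_{j'})$, so that $\lambda_0=0$. The last quantity in (B.2) gives
$$p_j:=\mathbb P(S=1\mid\mathcal F_j)=\tfrac1K+\lambda_j\big(S_j-\tfrac1K\big),\qquad\sum_j\mathbb E|\Delta p_j|\le2\sum_j(\lambda_j-\lambda_{j-1})=2.\tag{B.3}$$
Thus $S$ is independent of $\mathcal F_0$. Since $|X_T|\le S$ and $\|\mathbf U\|_*\le3$,
$$|X_0|\le1/K,\qquad\mathbb E|Y_0|^2\le C/K^2.\tag{B.4}$$

Finally, the law of $(g,X_T,\sqrt KY_T)$ given $S=1$ is a weak limit of profiles with bounded second moments. It is therefore also their $\mathsf d$-limit, and by Lemma B.1(a) it has distance at least $c$ from $\mathcal T$.

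### B.4 The Gaussian part of one increment

Let $m=(1+2M)k$. Split $\mathbb R^m$ into a first block of size $k$ and one block for each $U$, with coordinate projections $\Pi_0$ and $\Pi_U$.

**Lemma B.2 (One-step decomposition).** Fix a rational $\kappa\in(0,1/2)$. After adding an independent seed to the filtration at each time, there are positive semidefinite $m\times m$ matrices $Q_j$ and $\mathcal F_j$-measurable vectors $\Gamma_j=(\Gamma_j^U)_U$, with $\Gamma_j^U\in\mathbb R^m$, such that the following holds for
$$A_j=\big(\Delta X_j,\;(\Delta Y_j^U-\Pi_0\Gamma_j^U)_U\big).$$

(a) $\mathbb E[\Gamma_j\mid\mathcal F_{j-1}]=0$, $\;\mathbb E|\Gamma_j|^4\le C\kappa^{-12}q_j^2$ and $\operatorname{tr}Q_j\le Cq_j$.

(b) $\mathbb E\big|\mathbb E[\Gamma_j\Gamma_j^\top\mid\mathcal F_{j-1}]-I\otimes Q_j\big|\le C\sqrt\kappa\,q_j$.

(c) $\mathbb EA_jA_j^\top\preceq Q_j+C\sqrt\kappa\,q_jI$ and $\Pi_0Q_j\Pi_0^\top=\mathbb E\Delta X_j\Delta X_j^\top$.

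(d) $\big|\mathbb E[\Delta X_j(\Gamma_j^{U^\top})^\top]-\Pi_UQ_j\big|\le C\sqrt\kappa\,q_j$.

*Proof.* If $q_j=0$, then $\Delta Y_j=0$ and we take everything to be zero. Otherwise we normalize by $\sqrt{q_j}$. Put $z_N=(\Delta_j,(\mathbf U\Delta_j)_U)/\sqrt{q_j}$, with limit variable $Z$. Fix $\ell$, and in each cell of $\mathcal P=\mathcal P_{j,\ell}$ mark the indices with the largest rows of $z_N$. Take all limits along a fixed free ultrafilter, including the joint law of the histories and the labels $\alpha$ of the parts.

*Step 1: a Hilbert space model.* Let $\mathcal K_0$ be the ultraproduct of the sp\mathbb C^N,\|\cdot\|)$. By (R) and (A.1), the matrices $\mathbf W-R_{\mathcal P}-R_J$ and the projections $P_\alpha$ define on $\mathcal K_0$ a representation of the C\*-algebra generated by the $\mathsf U$ and $\mathsf P_\alpha$. Extend it, on a space $\mathcal K\supset\mathcal K_0$, to the algebra generated by the $\hat U$ and $\mathsf P_\alpha$. We regard $\mathcal K$ as a real Hilbert space.

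Let $v\in\mathcal K^k$ and $w'\in\mathcal K^m$ be the classes of $\Delta_j/\sqrt{q_j}$ and $z_N$. Define
$$w=(v,(\mathsf Uv)_U),\qquad a=\big(v,((\widehat{U^\top})^*v)_U\big),\qquad\gamma^U=\hat Ua,\qquad Q=\mathrm{Gram}(a).$$
By (B.2) and $\|R_J\|_F\le2\kappa$, we have $\|w-w'\|\le C\kappa$. Also $\operatorname{tr}Q\le1+2M$. Below, $\langle\cdot,\cdot\rangle$ applied to two tuples denotes the matrix of inner products. The definitions and (A.2) give
$$\Pi_Ua=\mathsf Uv-\Pi_0\gamma^U,\qquad\langle v,\gamma^{U^\top}\rangle=\Pi_UQ,\qquad\mathrm{Gram}(\mathsf P_\alpha\gamma)=p_\alpha\,I\otimes Q.\tag{B.5}$$

*Step 2: from vectors to random variables.* Call a cell *regular* if the limiting mean square of $z_N$ on it is at most $1/\kappa$. Call its unmarked part regular too. The parts that are not regular have total weight at most $C\kappa$. On a regular part $\alpha$, the rows of $z_N$ have squared norm at most $\kappa^{-5}+o(1)$. Hence $\mathrm{Gram}(\mathsf P_\alpha w')=\mathbb E[ZZ^\top\mathbf 1_\alpha]$.

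Diagonalize $\mathbb E[ZZ^\top\mid\alpha]$. Each unit eigenvector $u$ with eigenvalue $\lambda\ge\kappa$ gives a vector $u^\top\mathsf P_\alpha w'/\sqrt\lambda$. We map it to the random variable $u^\top Z\mathbf 1_\alpha/\sqrt\lambda$, which is bounded by $\kappa^{-3}$.

These vectors are orthogonal with squared length $p_\alpha$. Complete them to such a basis of the span of the components of $\mathsf P_\alpha w'$ and $\mathsf P_\alpha\gamma$. Map each added vector to $\mathbf 1_\alpha$ times an independent standard Gaussian. This defines an isometry $\iota_\alpha$. Only eigenvalues below $\kappa$ were omitted, so
$$\mathbb E|\iota_\alpha\mathsf P_\alpha w'-Z\mathbf 1_\alpha|^2\le C\kappa p_\alpha .$$

Let $\Gamma^\circ=\sum_{\alpha\text{ regular}}\iota_\alpha\mathsf P_\alpha\gamma$. By (B.5), the coefficients of $\mathsf P_\alpha\gamma$ in our basis are bounded by $C$, so $\mathbb E|\Gamma^\circ|^4\le C\kappa^{-12}$. The second moment matrix of $\Gamma^\circ$ given a regular cell is $(1-\kappa^4)I\otimes Q$. The component of $\gamma$ on the remaining parts has norm at most $C\sqrt\kappa$, and therefore
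$$\mathbb E[Z\Gamma^{\circ\top}]=\langle w,\gamma\rangle+O(\sqrt\kappa).\tag{B.6}$$

By (B.2), $Z$ has mean zero on every cell $b$. On a regular cell, Cauchy–Schwarz gives
$$|\mathbb E[Z\mathbf 1_\alpha\mid b]|=|\mathbb E[Z\mathbf 1_J\mid b]|\le\kappa^{3/2}.$$
Thus $|\mathbb E[\Gamma^\circ\mid b]|\le C\kappa$. Subtracting these cell means gives a variable $\Gamma$ that is centered on every cell and obeys the same estimates up to $O(\kappa)$.

This proves (a) and (b) with the cells in place of $\mathcal F_{j-1}$. Part (d) follows from (B.5) and (B.6). By Fatou's lemma, $\mathbb EZZ^\top\preceq\mathrm{Gram}(w')$. So the second moment matrix of $(Z,\Gamma)$ is at most $\mathrm{Gram}(w,\gamma)+C\sqrt\kappa I$. The linear map that defines $A_j$ sends $(w,\gamma)$ to $a$, which gives the inequality in (c). The equality in (c) holds because the rows of $\Delta_j$ are bounded.

*Step 3: refining the cells.* Let $\ell\to\infty$ along a subsequence on which $Q$ and the joint law of $\Gamma$ and the time-$j$ history converge. Every bounded continuous function of the time-$(j-1)$ history is approximated in $L^2$ by functions of the cell with the same bound. The law of $Z$ is fixed and $\Gamma$ is bounded in $L^4$. Hence all four statements pass to the limit, now conditionally on the time-$(j-1)$ history.

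Sample $\Gamma_j/\sqrt{q_j}$ from the limiting conditional law given the time-$j$ history, using a new seed, and set $Q_j=q_jQ$. Independent seeds do not affect any of the conditional expectations. ∎

### B.5 Summing the increments

Let $r\to0$, and let $\kappa\to0$ so slowly that $\kappa^{-12}r^2\to0$. Then $\sum_j\mathbb E|\Gamma_j|^2\le C$ and $\sum_j\mathbb E|\Gamma_j|^4\to0$.

For $s\in(0,1]$, let $j(s)$ be the largest $j$ with $q_1+\dots+q_j\le s$, and put $j(0)=0$. By Lemma B.2(a), along a subsequence the functions $\sum_{j\le j(s)}Q_j$ converge uniformly to a Lipschitz function $Q(s)$. We may also assume that the law of $(g,X_T,\sqrt KY_T)$ given $S=1$ converges to some $\mu$. Then $\mathsf d(\mu,\mathcal T)\ge c$.

Fix an integer $D$. For $t\in[D]$, sum $A_j$ and $\Gamma_j$ over the block $j((t-1)/D)<j\le j(t/D)$. Take a joint weak limit of these sums with $(g,S,X_0,Y_0,X_T,Y_T)$. Denote the limiting block sums by $\bar A_t$ and $\bar\Gamma_t$, and the limits of $X_T,Y_T$ by $X,Y$. Put $\bar Q_t=Q(t/D)-Q((t-1)/D)$. The bounds (B.4) and $|X|\le S$ persist, $S$ remains independent of $(g,X_0,Y_0)$, and
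$$X=X_0+\sum_t\Pi_0\bar A_t,\qquad Y^U=Y_0^U+\sum_t\big(\Pi_0\bar\Gamma_t^U+\Pi_U\bar A_t\big).\tag{B.7}$$

**Lemma B.3 (Causal structure).**

(a) The $\bar\Gamma_t^U$ are iid $\mathcal N(0,\bar Q_t)$ over $U$, and independent of $(g,S,X_0)$ and of all $\bar A_{t'},\bar\Gamma_{t'}$ with $t'<t$.

(b) The $\bar A_t$ are mutually orthogonal, and $\mathbb E\bar A_t\bar A_t^\top\preceq\bar Q_t$, with equality on the first diagonal block.

(c) $\mathbb E[X(\bar\Gamma_t^{U^\top})^\top]=\Pi_U\bar Q_t$.

*Proof.* The block sums are martingale differences bounded in $L^2$, so their limits are martingale differences too. Part (b) now follows from Lemma B.2(c), Fatou's lemma and the boundedness of the $X_j$. Part (c) follows from Lemma B.2(d), since $\mathbb E[X_T\Gamma_j^\top]=\mathbb E[\Delta X_j\Gamma_j^\top]$.

For (a), fix a vector $\theta$ and put $\chi_j=\exp(-\frac12\theta^\top(I\otimes Q_j)\theta)$. Write
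$$\mathbb E[p_je^{i\theta\cdot\Gamma_j}\mid\mathcal F_{j-1}]=p_{j-1}\mathbb E[e^{i\theta\cdot\Gamma_j}\mid\mathcal F_{j-1}]+\mathbb E[\Delta p_j(e^{i\theta\cdot\Gamma_j}-1)\mid\mathcal F_{j-1}].$$
By Taylor's formula and Lemma B.2, this differs from $p_{j-1}\chi_j$ in $L^1$ by at most
$$C_\theta\big(\sqrt\kappa\,q_j+q_j^2+\mathbb E|\Gamma_j|^3+\mathbb E|\Delta p_j||\Gamma_j|\big).$$
These errors sum to $o(1)$. For the third term, interpolate between the second and fourth moments. For the last, Hölder's inequality, $|\Delta p_j|\le1$ and (B.3) bound the sum by $2^{3/4}(\sum_j\mathbb E|\Gamma_j|^4)^{1/4}$.

Now telescope over a block. For $|h|\le1$ measurable at its start,
$$\mathbb E\big[hS\,e^{i\theta\cdot\sum_j\Gamma_j}\big]=\mathbb E[hS]\prod_j\chi_j+o(1).$$
The same holds with $S$ replaced by $1$. This proves (a). ∎

### B.6 Concluding the proof of Theorem 4

We would like to realize $\bar\Gamma_t^U$ as $\hat U\bar A_t$. This is circular, because $\bar A_t$ may depend on $\bar\Gamma_t$. We use the previous increment instead.

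Put $\bar Q_0=\bar Q_{D+1}=0$, and extend the derivative $Q'$ by zero outside $[0,1]$. By Powers–Størmer and the continuity of translation in $L^1$,
$$\vartheta_D^2:=\sum_{t=0}^D\|\bar Q_{t+1}^{1/2}-\bar Q_t^{1/2}\|_F^2\le\int\|Q'(s+1/D)-Q'(s)\|_{\rm tr}\,ds\to0\qquad(D\to\infty).$$

*A copy in $\mathcal H$.* Take $g$ and $S$ to be seeds, and sample $X_0$ given $g$ with another seed. Put $e_0=0$. For $t=1,\dots,D+1$, use fresh standard Gaussian seeds $\zeta_t^U\in\mathbb R^m$ to define
$$G_t^U=\hat Ue_{t-1}+\big(I-\mathbb Ee_{t-1}e_{t-1}^\top\big)^{1/2}\zeta_t^U,\qquad\bar\Gamma_t^U=\bar Q_t^{1/2}G_t^U .$$
If $t\le D$, sample $\bar A_t$ with a fresh seed from its conditional law in Section B.5 given $(g,S,X_0,\bar A_{<t},\bar\Gamma_{\le t})$. Then set $e_t=(\bar Q_t^{1/2})^+\bar A_t$, using the pseudoinverse.

Suppose the joint law is correct up to time $t-1$. By Lemma B.3(b), the $e_{t'}$ with $t'<t$ are orthogonal and have second moment matrices at most $I$. So the $G_t^U$ are independent standard Gaussian vectors, independent of everything constructed earlier. By Lemma B.3(a), the joint law is correct up to time $t$. Define $X$ and $Y-Y_0$ by (B.7).

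*The Gaussian term.* We have $\bar A_t=\bar Q_t^{1/2}e_t$. The equality in Lemma B.3(b) says that $\Pi_0\bar Q_t^{1/2}(I-\mathbb Ee_te_t^\top)^{1/2}=0$. Hence
$$\hat U(X-X_0)=\sum_t\Pi_0\bar Q_t^{1/2}G_{t+1}^U ,$$
which is within $\vartheta_D$ of $\sum_t\Pi_0\bar\Gamma_t^U$ in $L^2$.

*The adjoint term.* Let $V=U^\top$ and $c_t=\mathbb E[X(G_t^V)^\top]$. The variable $X$ is a function of the $\bar\Gamma$'s and of seeds that are independent of all $G$'s. So $c_t$ vanishes on the kernel of $\bar Q_t$, and Lemma B.3(c) gives $c_t=\Pi_U\bar Q_t^{1/2}$. For $z\in\mathcal H$, Gaussian regression of $\hat Vz$ on the $G_t^V$ leaves a residual independent of $X$. Thus $\mathbb E[X\,\hat Vz]=\sum_tc_t\mathbb E[e_{t-1}z]$, that is,
$$\hat V^*X=\sum_t\Pi_U\bar Q_t^{1/2}e_{t-1}.$$
This is within $\vartheta_D$ of $\sum_t\Pi_U\bar A_t$ in $L^2$.

Together with (B.7), we obtain
$$\|\mathsf UX-\hat UX_0-(Y^U-Y_0^U)\|_{L^2}\le2\vartheta_D .$$
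On their respective spaces, $\hat UX_0$ and $Y_0$ are independent of $S$, and by (B.4) they have $L^2$ norm at most $C/K$. Therefore the law $\mu'$ of $(g,X,(\sqrt K\,\mathsf UX)_U)$ given $S=1$ satisfies
$$\mathsf d(\mu,\mu')\le C/\sqrt K+CK\vartheta_D .$$

*Returning to width $n$.* It remains to show that $\mu'\in\mathcal T$. By Lemma A.1, we can approximate $X$ in $L^2$ by the output of a program that has $g$ and $S$ among its initial vectors. Since $|X|\le S$, we may take this output to be bounded and to vanish where $S=0$.

Run the program at width $Kn$. Up to a permutation independent of all other inputs, the vector $S$ differs from the indicator of the first $n$ indices in $o(n)$ places. The program is Lipschitz in its initial vectors, so replacing $S$ by this indicator does not change the limit.

Now split all vectors and matrices into blocks of size $n$. Identify the first diagonal blocks with $W/\sqrt K$, and the first block of $g$ with the given $g$. This is a program of width $n$ in the sense of Definition 3. The limiting profile of its first output block is arbitrarily close to $\mu'$.

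Thus $\mu'\in\mathcal T$. Letting $D\to\infty$ gives $c\le C/\sqrt K$, as claimed. ∎

## Appendix C. Proofs of the remaining results

### C.1 Proof of Proposition 2

(a) Let primes denote evaluation at $W^{(i)}$. Outside row $i$, the array $(A-A')x'$ is the $i$-th column of $A-A'$ times $x_i'$. Hence
$$\|Ax-A'x'\|\le\|A\|_*\|x-x'\|+n^{-1/2}\Big((\|A\|_*+\|A'\|_*)|x_i'|+|(Ax)_i|+|(A'x')_i|\Big).$$
For uniform $i$, the pairs $(W,i)$ and $(W^{(i)},i)$ have the same law. So the bracket is bounded in probability.

(b) Expand $F$ in Hermite polynomials of the entries of $\sqrt nW$, and let $w_d$ be the mean square of the part of degree $d$. A monomial of degree $d$ involves at most $2d$ neurons. Therefore
$$\frac1n\sum_i\mathbb E\|F(W)-F(W^{(i)})\|^2\le2\sum_dw_d\min(1,2d/n),\tag{C.1}$$
which proves (b).

(c) The Jacobian of $F$ with respect to $\sqrt nW$ has $nk$ rows and Euclidean operator norm at most $\Lambda_n$. So $\sum_dd\,w_d\le k\Lambda_n^2$, and (C.1) applies. ∎

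### C.2 Proof of Theorem 5

For (a), we have
$$\mathbb E\|F(W)-F(W')\|^2=2\sum_d\big(1-(1-n\varepsilon_n^2)^{d/2}\big)w_d .$$
If $n\varepsilon_n$ is bounded below, this dominates a constant multiple of the right side of (C.1).

For (b), we first find a target that is attainable but disjoint from $\mathcal T$. The argument combines partial colorings (Spencer, 1985) with an overlap gap, in the style of Gamarnik et al. (2022). In the next two paragraphs, $W$ denotes the first hidden matrix.

*An attainable target.* Choose $t$ such that a standard Gaussian exceeds $t$ with a small probability $\alpha$. Put $\mathcal I=\{i:g_{i1}>t\}$ and $\kappa=9\cdot2^{-1/(5\alpha)}$. With high probability, the vectors $(Wx)_{\mathcal I}$ with $x\in\{\pm1\}^n$ lie in a Euclidean ball of radius $3\sqrt n$. That ball is covered by $(9/\kappa)^{|\mathcal I|}\le2^{n/4}$ balls of radius $\kappa\sqrt n$. One of them contains the images of $2^{3n/4}$ sign vectors, and two of these vectors differ in at least $n/8$ places. Their half-difference satisfies
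$$x\in\{0,\pm1\}^n,\qquad\|x\|^2\ge\tfrac18,\qquad\tfrac1n\sum_{i\in\mathcal I}|(Wx)_i|\le\kappa.\tag{C.2}$$
Let $\mathcal M$ be the $\mathsf d$-compact set of laws whose second moment is below a large constant. With high probability it contains the profiles of all bounded arrays. Let $\mathcal C\subset\mathcal M$ be the closed set defined by (C.2).

*The target is disjoint from $\mathcal T$.* Suppose not. Then, with high probability, the output of some program is within $\kappa/10$ of its rounding $x$, and $x$ satisfies (C.2) with the constants $1/9$ and $2\kappa$. Let $x^\theta$ be the rounded output on $W^\theta=\sqrt{1-\theta}\,W+\sqrt\theta\,\tilde W$, where $\tilde W$ is an independent copy and all other inputs are unchanged.

Fix an absolute $\delta>0$ such that at most $2^{n/100}$ vectors $y\in\{0,\pm1,\pm2\}^n$ have $\|y\|^2\le2\delta$. A Gaussian vector on $\mathcal I$ with covariance $s^2I$ and any mean has $\ell_1$ norm at most $un$ with probability at most $(3un/(s|\mathcal I|))^{|\mathcal I|}$. If $u/s$ is at most an absolute constant times $\sqrt\kappa$, this is below $2^{-n/20}$ for small $\alpha$. Union bounds now give two facts, each with high probability.

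1. $\|x-x^\kappa\|^2>2\delta$. Indeed, condition on everything except $\tilde W$, and use $u=2\kappa$ and $s\ge\sqrt\kappa/3$ for each candidate near $x$.
2. No such $y$ with $\delta/2\le\|y\|^2\le2\delta$ satisfies $\frac1n\sum_{i\in\mathcal I}|(Wy)_i|\le10\sqrt\kappa$.

The limiting distance between the two unrounded outputs exists by the Master Theorem. It is continuous in $\theta$, since programs are locally Lipschitz in the spectral norm, and it vanishes at $\theta=0$. By fact 1, it equals $\sqrt\delta$ for some $\theta\le\kappa$. As $\|W-W^\theta\|_*\le6\sqrt\kappa$, the vector $y=x-x^\theta$ then contradicts fact 2. So $\mathcal C$ has positive distance from $\mathcal T$.

*An insensitive procedure reaches the target.* Fix an accuracy $\delta'$. By Stone–Weierstrass, $\mathsf d(\cdot,\mathcal C)$ is within $\delta'$ on $\mathcal M$ of a polynomial in finitely many integrals of smooth, compactly supported functions. Let $H_W(x)$ be this polynomial evaluated at the profile of $x$. On a grid of mesh $\delta'$ in $[-1,1]^n$, define
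$$\nu_W(x)\propto e^{-\lambda nH_W(x)} .$$
The grid has $e^{O(n)}$ points. For a large constant $\lambda$, a sample therefore has a profile within $O(\delta')$ of $\mathcal C$ with high probability.

We draw the sample as $\arg\min_x\omega_x/\nu_W(x)$, with iid exponential variables $\omega_x$. Two laws then give different outputs with probability at most twice their total variation distance (Angel and Spinka, 2019).

The function $H$ has bounded first and second derivatives in $(Ux)_U$ with respect to $\|\cdot\|$. Taylor's formula gives, uniformly in $x$,
$$\big|\mathbb E[H_{W'}(x)-H_W(x)\mid W,g]\big|=O(n\varepsilon_n^2)\big(1+\max_U\|U\|_*^2\big).$$
Since $(W,W')$ is exchangeable,
$$\mathbb E\big[\mathrm{KL}(\nu_W\|\nu_{W'})+\mathrm{KL}(\nu_{W'}\|\nu_W)\big]=2\lambda n\,\mathbb E\sum_x\nu_W(x)\big(H_{W'}(x)-H_W(x)\big)=O(n^2\varepsilon_n^2)\to0 .$$
By Pinsker's inequality the procedure is $\varepsilon_n$-insensitive. For a small fixed $\delta'$, its profile stays away from $\mathcal T$. ∎

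### C.3 Proof of Corollary 6

Let $x^l$ be the array of activations on the fixed inputs, with $x^0$ the inputs, and put $u^l=\Delta^lx^{l-1}$. Let $\mathrm{Gram}(z)$ be $z^\top z$ divided by the number of rows of $z$. Condition $(*)$ gives
$$\mathrm{Gram}(u^l)\preceq\rho_l^2\,\mathrm{Gram}(x^{l-1}).$$
For $l\le L$, the array $u^l=h^l-W^lx^{l-1}$ is neuron-stable by Proposition 2(a). Project its rows onto the ball of radius $B$. This preserves neuron stability and the Gram inequality, and it changes a fraction $O(B^{-2})$ of the rows. Since $\phi$ is bounded, the relation $x^l=\phi(W^lx^{l-1}+u^l)$ still holds up to $O(1/B)$.

Apply Theorem 4 to all these arrays, suitably rescaled. Fix $\lambda>0$. Choose a large width and a realization for which $o_n$ is close to $o$ and the profile is sufficiently close to $\mathcal T$. We obtain a program with outputs $\tilde x^l,\tilde u^l$ for $l\le L$. Put $\tilde x^0=x^0$, and let $\tilde u^{L+1}$ be the realized value of $u^{L+1}$.

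In the limit, the forward relations hold for this program up to $O(1/B+\lambda)$. Its kernels $\Xi^l=\lim\mathrm{Gram}(\tilde x^l)$ and its outputs $W^{L+1}\tilde x^L+\tilde u^{L+1}$ are within $\lambda$ of $o$, and
$$\lim\mathrm{Gram}(\tilde u^l)\preceq\rho_l^2(\Xi^{l-1}+\lambda I).$$
Define
$$\tilde\Delta^l=\tilde u^l(\Xi^{l-1}+\lambda I)^{-1}(\tilde x^{l-1})^\top/\texttt{fan\_in}.$$
The last inequality gives
$$\limsup_n\frac{\texttt{fan\_in}}{\texttt{fan\_out}}\,\|\tilde\Delta^l\|_*^2\le\rho_l^2\,\|\Xi^{l-1}(\Xi^{l-1}+\lambda I)^{-1}\|_*<\rho_l^2 ,$$
so $(*)$ holds for all large $n$. It also gives $\limsup\|\tilde\Delta^l\tilde x^{l-1}-\tilde u^l\|=O(\sqrt\lambda)$.

All layers have bounded Lipschitz constants with respect to $\|\cdot\|$. By induction over $l$, the activations of the network with weights $W^l+\tilde\Delta^l$ are within $O(1/B+\sqrt\lambda)$ of $\tilde x^l$, and the same holds for the outputs. Taking $B$ large and $\lambda$ small completes the proof. ∎
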